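# The Exact Minimax Error of Matrix Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a $p\times q$ discriminant matrix of fixed rank $r$ can be estimated from two Gaussian samples of sizes $n_1$ and $n_2$. The common covariance is unknown and has no structure beyond bounded eigenvalues. Let $n=n_1+n_2$ and let $\Delta$ be the Mahalanobis distance between the classes. When $p+q$ and $n/(p+q)$ diverge, the minimax squared Mahalanobis error is asymptotic to $(1/n_1+1/n_2+\Delta^2/n)\,r(p+q)$. The leading constant is one for every such covariance, and the upper bound needs no condition on the singular values. We also obtain the sharp excess misclassification error among linear rules.

## 1 Introduction

Imaging studies often record a $p\times q$ array for each subject, with far more entries than there are subjects. Linear discriminant analysis (LDA) remains feasible for such data if the discriminant direction is a matrix of low rank $r$. Hu et al. (2020) estimated this matrix by nuclear norm penalized least squares. Their main theorem bounds the squared Frobenius error by a multiple of $r(p+q+\log n)\log^3 n/n$. The multiple depends on the extreme eigenvalues of the covariates' second moment and on a bound for the mean difference.

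More is known in related models. In well-conditioned trace regression the optimal order is $r(p+q)/n$ (Candès and Plan, 2011; Negahban and Wainwright, 2011). Law et al. (2021) removed the condition number from the prediction error at the price of a logarithm. Chen et al. (2024) obtained rate-optimal low-rank tensor classifiers under a Kronecker product covariance. Exact constants are available under special noise structures. For a $p\times p$ matrix of fixed rank in white noise, the worst-case asymptotic errors of nuclear norm penalization, rank truncation and optimal shrinkage are $6rp$, $5rp$ and $2rp$ (Gavish and Donoho, 2014). Zhang and Mondelli (2024) found the Bayes risk for a rank-one signal with Gaussian factors and a known Kronecker noise covariance.

In this paper, we find the exact minimax error of matrix LDA under a general unknown covariance. The obstacle is that whitening by such a covariance destroys low rank, so singular value shrinkage does not apply. Moreover, the covariance cannot be estimated in spectral norm when $n\ll pq$. We instead build a list of estimates, one of which attains the optimal constant. The list is short enough that choosing from it costs a negligible part of the sample.

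Our results go beyond the work above in three ways. First, the bound has no logarithm, condition number or unspecified constant, and it is matched from below near every admissible covariance. Second, it requires no Kronecker structure, prior distribution or minimum signal strength. Third, it gives the exact effect of class imbalance and class separation. These gains concern statistical accuracy only, since our estimator uses an exhaustive search.

## 2 Method

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm. A covariance acts on $\mathbb R^{p\times q}$ through vectorization, and $\|B\|_\Sigma^2=\langle B,\Sigma B\rangle$. For an operator $\Omega$ on this space, put
$$\|\Omega\|_\circ=\sup\{\langle B,\Omega B'\rangle:\|B\|_*\le1,\ \|B'\|_*\le1\}.$$

We observe $n_g\ge1$ independent matrices from $N(\mu_g,\Sigma)$ for $g=1,2$. Define
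$$D=\mu_2-\mu_1,\quad B_0=\Sigma^{-1}D,\quad \Delta=\|B_0\|_\Sigma,\quad h=\frac1{n_1}+\frac1{n_2},\quad \nu^2=h+\frac{\Delta^2}{n}.$$
Let $n'=n-1$. Choose an orthonormal basis of the contrasts in $\mathbb R^n$ whose members all have inner product $1/\sqrt{n'}$ with the unit between-class contrast. Applied to the data, it gives $n'$ independent $N(D/\sqrt{n'h},\Sigma)$ matrices. Any $m$ of them yield a rescaled mean $\hat D\sim N(D,n'h\Sigma/m)$, an independent sample covariance $\hat\Sigma$, and a loss
$$\mathcal L(B)=\tfrac12\langle B,\hat\Sigma B\rangle-\langle\hat D,B\rangle .$$

Fix $\epsilon\in(0,0.1)$, a rank bound $\bar r$ and an eigenvalue bound $\kappa\ge1$. Appendix B removes these inputs and specifies the constants $M_j,k,T$ used below. Set aside a pilot subsample and a validation subsample, each of size $\lfloor\epsilon n'\rfloor$. Run Steps 1–3 for each trial rank $r\le\min(\bar r,p,q)$.

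*Step 1.* On the pilot subsample, let $\bar B$ minimize $\mathcal L$ over matrices of rank at most $r$, with $\bar B=0$ if there is no minimizer. Let $\tilde\Sigma$ be closest to $\hat\Sigma$ in $\|\cdot\|_\circ$ among covariances with spectrum in $[1/\kappa,\kappa]$. Put
$$\tau^2=\frac{h+\|\bar B\|_{\tilde\Sigma}^2/n}{1-3\epsilon},\qquad \rho=\tau\sqrt{p+q}.$$

*Step 2.* Given $M_0<\dots<M_{r+1}$, choose $j$ such that $(M_j\rho,M_{j+1}\rho]$ contains no singular value of $\bar B$. Let $\bar B_1$, of rank $r_1$, retain the singular values above this interval. Let $L$ be the tangent space at $\bar B_1$ to the rank-$r_1$ matrices, and let $\Pi$ be the $\tilde\Sigma$-orthogonal projection onto $L$. Put $d=(r-r_1)(p+q)$. Identify $w\in\mathbb R^d$ with a pair $(U,V)$ of factors having $r-r_1$ columns, and define
$$\mathcal B(w,w')=(I-\Pi)(UV'^{\top}+U'V^\top).$$

*Step 3.* From the remaining data take $k+T$ disjoint folds of size $\lfloor(1-3\epsilon)n'/k\rfloor$. On fold $l$, compute $G_l=\hat D_l-\hat\Sigma_l\bar B_1$. Define $\hat\ell\in L$ and symmetric $d\times d$ matrices $Y_l$ by
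$$\langle\tilde\Sigma\hat\ell,U\rangle=\frac1k\sum_{l\le k}\langle G_l,U\rangle\quad(U\in L),\qquad a^\top Y_lb=\frac{\langle G_l,\mathcal B(a,b)\rangle}{\tau\sqrt d}.$$
Proposition 1 in Appendix A turns the $Y_l$ into a list of vectors $\hat w$. Each gives a candidate
$$\bar B_1+\hat\ell+\tfrac12\tau\sqrt d\,\mathcal B(\hat w,\hat w).\tag{1}$$
If $d=0$, the only candidate is $\bar B_1+\hat\ell$.

*Step 4.* Pool the candidates and let $\hat B$ minimize the validation loss among them.

## 3 Theory

We work under the following conditions.

- **(A1)** The eigenvalues of $\Sigma$ lie in a fixed interval $[\lambda_l,\lambda_u]\subset(0,\infty)$.
- **(A2)** The rank $r\ge1$ of $B_0$ is fixed and unknown.
- **(A3)** Both $p+q$ and $n/(p+q)$ tend to infinity.

Condition (A1) is the eigenvalue condition of Hu et al. (2020), placed on the within-class covariance rather than the uncentered second moment. It therefore leaves the means unrestricted. Condition (A3) allows any aspect ratio and allows $pq\gg n$. Its sample size requirement is weaker than their consistency condition $\max(p,q)=o(n/\log^3n)$.

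Our main result is the following risk bound. All theorems are proved in Appendix B.

**Theorem 1.** *There is a randomized estimator $\hat B$, which uses no knowledge of $r,\lambda_l,\lambda_u$ or $\Delta$, such that under (A1)–(A3), for every $\epsilon>0$,*
$$\sup\ \mathrm{pr}\left\{\|\hat B-B_0\|_\Sigma^2>(1+\epsilon)\Big(\frac1{n_1}+\frac1{n_2}+\frac{\Delta^2}{n}\Big)r(p+q)\right\}\to0 .$$
*The supremum is over all $(\mu_1,\mu_2,\Sigma)$ satisfying (A1) and (A2).*

Hu et al. (2020) estimate the least squares slope $cB_0$, where $c=(1+\pi_1\pi_2\Delta^2)^{-1}\le1$ and $\pi_g=n_g/n$. On that scale, Theorem 1 gives
$$\|c\hat B-cB_0\|_F^2\le(1+\epsilon)\frac{c\,r(p+q)}{\pi_1\pi_2\lambda_l\,n}$$
with probability tending to one. The logarithms, the largest eigenvalue and the bound on the mean difference have all disappeared.

The next result shows that the constant cannot be lowered. This holds even locally, and even if only the direction of $B_0$ is required.

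**Theorem 2.** *Assume (A3). Let $(\Sigma_*,B_*)$ satisfy (A1) and (A2), and let $\nu_*$ be the corresponding value of $\nu$. Suppose that the $r$th singular value satisfies $\sigma_r(B_*)/(\nu_*\sqrt{p+q})\to\infty$. For $\epsilon\in(0,1)$, let $\Theta$ consist of the parameters with*
$$\mathrm{rank}(B_0)=r,\quad\|B_0-B_*\|_F\le\epsilon\sigma_r(B_*),\quad(1-\epsilon)\Sigma_*\preceq\Sigma\preceq(1+\epsilon)\Sigma_* .$$
*Then every estimator $\hat B$, randomized or not, satisfies*
$$\sup_\Theta\ \mathrm{pr}\Big\{\inf_{c\in\mathbb R}\|c\hat B-B_0\|_\Sigma^2\ge(1-\epsilon)\nu^2r(p+q)\Big\}\to1 .$$

Such centers exist for every $\Sigma_*$. It suffices that $B_*$ have $r$ equal singular values and $\|B_*\|_F^2/\{h(p+q)\}\to\infty$.

**Remark 1.** If all nonzero singular values greatly exceed $\nu\sqrt{p+q}$, the model is locally linear, and the usual refit on a tangent space suffices. The difficult singular values are those of order $\nu\sqrt{p+q}$. They are the reason rank truncation loses a factor $5/2$ in white noise. Theorem 1 shows that they never cost more than large ones, for any covariance satisfying (A1).

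We finally consider classification with fixed class probabilities $\pi_1,\pi_2\in(0,1)$. With $\phi$ the standard normal density, put
$$e_n=\frac{\pi_1}{2\Delta}\,\phi\Big(\frac\Delta2+\frac{\log(\pi_1/\pi_2)}{\Delta}\Big)\Big(\frac1{\pi_1\pi_2}+\Delta^2\Big)\frac{r(p+q)}n .$$

**Theorem 3.** *Assume (A1)–(A3) and $n_g=n\pi_g+O(\sqrt n)$, and let $\Delta$ stay in a compact subset of $(0,\infty)$. There is a linear rule whose error exceeds the Bayes error by at most $\{1+o_P(1)\}e_n$, uniformly in the parameters. Conversely, take a center as in Theorem 2 with separation in this range. For every data-dependent linear rule, the supremum over $\Theta$ of the probability that its excess error is at least $(1-2\epsilon)e_n$ tends to one.*

This is the leading term of the expansion of Efron (1975), with $r(p+q)$ in place of the dimension $pq$.

## 4 Discussion

The order of the error in matrix LDA is now replaced by its exact first-order value. Unlike the bound of Hu et al. (2020), our result is asymptotic and keeps the rank fixed. The estimator is also impractical to compute, so we report no numerical results. We do not know whether a polynomial-time method attains the same constant for every covariance, or what the constant is when $r$ is proportional to $\min(p,q)$.

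## Appendix A. Primary lemmas and propositions

Fix $R\ge1$. Let $A_i$ be finitely many known symmetric $d\times d$ matrices with
$$\sum_i\langle A_i,M\rangle^2\le R^2\|M\|_F^2\quad\text{for all }M.\tag{2}$$
Define
$$A(a,b)=(a^\top A_ib)_i,\quad\theta(w)=\tfrac12A(w,w),\quad Y(w)=\sum_i\theta_i(w)A_i,\quad S(M)=\sum_iA_iMA_i .$$
The map $S$ is self-adjoint and preserves positive semidefiniteness. Consider the tensor $\mathcal A(a,b,c,e)=\langle A(a,b),A(c,e)\rangle=a^\top S(bc^\top)e$. By (2),
$$\|S(M)\|_2\le R^2\|M\|_*,\qquad\Big\|\sum_i(a^\top A_ib)A_i\Big\|_F\le R^2|a||b| .\tag{3}$$
Summing the square of the second bound over basis vectors gives $\|\mathcal A\|_F\le R^2d$. Likewise, inserting a unit vector in any one slot leaves a tensor of Frobenius norm at most $R^2\sqrt d$.

We begin with a covering bound. It adapts the Gaussian smoothing of Latała (2006), in the PAC-Bayesian form used by Aden-Ali (2025). All nets are subsets of the sets they cover.

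**Lemma 1.** *Let $F$ be a polynomial map between Euclidean spaces, $\mathcal K\subset\{|z|\le R\}$ and $t>0$. Put $V=\sup_{z\in\mathcal K}\sum_{j\ge0}t^{-j}\|\nabla^jF(z)\|_F^2/j!$. Then $F(\mathcal K)$ has an $\eta$-net of log-cardinality at most $CtR^2V/\eta^2$, where $C$ is absolute.*

*Proof.* Let $\gamma_z=N(z,I/t)$ and $\tilde F=\exp\{-\sum_i\partial_i^2/(2t)\}F$, which is a polynomial. Then $\int\nabla^j\tilde F\,d\gamma_z=\nabla^jF(z)$ for all $j$. The Hermite expansion therefore gives $\int|\tilde F|^2d\gamma_z\le V$ on $\mathcal K$. For a standard Gaussian $g$ and $\lambda>0$, the variational formula for relative entropy yields, for all $z\in\mathcal K$,
$$\lambda\langle g,F(z)\rangle\le\frac{\lambda^2V}2+\frac{tR^2}2+\log\int e^{\lambda\langle g,\tilde F\rangle-\lambda^2|\tilde F|^2/2}\,d\gamma_0 .$$
The last term has nonpositive mean by Jensen's inequality. Optimizing $\lambda$ gives $\mathbb E\sup_{\mathcal K}\langle g,F(z)\rangle\le R\sqrt{tV}$. Sudakov's minoration completes the proof. ∎

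Compose each slot of $\mathcal A$ with a linear map of norm $O(1)$ from $\mathbb R^d$ or $\mathbb R^{2d}$. Inserting the same variable $z$ in two slots gives a matrix-valued quadratic map, and inserting it in three gives a vector-valued cubic map. We call these maps, and sums of boundedly many of the same degree, *regular*. The Jacobian of a regular cubic map is a regular quadratic map.

**Lemma 2.** *Let $z$ range over a ball of radius $O(1)$ about zero, and let $F$ be a regular cubic map.*

*(a) The values of a regular quadratic map have spectral norm $O(1)$. They have a Frobenius $d^{1/3}$-net of log-cardinality $O(d^{5/6})$.*

*(b) If $\|M\|_2=O(1)$ and $t\ge d^{2/3}$, the set $\{F(z)-Mz:\|\nabla F(z)-M\|_F^2\le t\}$ has an $\eta$-net of log-cardinality $O(t/\eta^2)$.*

*(c) There are $\exp\{O(d^{5/6})\}$ pairs $(a_j,M_j)$, with $|a_j|+\|M_j\|_2=O(1)$, such that every $z$ has an index $j$ with*
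$$|F(z)-a_j-M_jz|\le d^{-1/12},\qquad\|\nabla F(z)-M_j\|_F\le d^{1/3}.$$

*Proof.* In (a), the spectral bound follows from (3). After dividing the map by $\sqrt d$, its derivatives of orders $0,1,2$ have squared Frobenius norms $O(1),O(1),O(d)$. Apply Lemma 1 with $t=\sqrt d$ and $\eta=d^{-1/6}$.

In (b), the derivatives of $F(z)-Mz$ of orders $0,1,2,3$ have squared norms at most $O(1),t,O(d),O(d^2)$. Hence $V=O(1)$ in Lemma 1.

For (c), apply (a) to $\nabla F$. Then apply (b) at each point of that net, with $t=d^{2/3}$ and $\eta=d^{-1/12}$. ∎

The next lemma replaces $ww^\top$ by a surrogate from a short list. It combines the boosting argument of Trevisan et al. (2009) with matrix multiplicative weights (Arora and Kale, 2007). A *test* is a linear functional $f$ on symmetric matrices with $|f(M)|\le\|M\|_*$.

**Lemma 3.** *Assign at most $n_0$ tests to each $P\succeq0$ with $\mathrm{tr}\,P\le R^2$. For $\eta\in(0,1)$, there is a set $\mathcal P$ of at most $(2n_0+1)^{4\log(d+1)/\eta^2}$ such matrices with the following property. Every $w$ with $|w|\le R$ has a surrogate $P\in\mathcal P$ such that $|f(ww^\top-P)|\le\eta R^2$ for all tests $f$ assigned to $P$.*

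*Proof.* Rescale to $R=1$. Extend $w$ to a unit vector $\bar w\in\mathbb R^{d+1}$, and pad matrices with zeros. Start from $W=0$, and let $P$ be the leading $d\times d$ block of $e^W/\mathrm{tr}\,e^W$. If a test fails, then up to sign it equals $\langle U,\cdot\rangle$, with $U$ symmetric, $\|U\|_2\le1$ and $\langle U,ww^\top-P\rangle>\eta$. Replace $W$ by $W+\eta U/2$ and repeat.

The potential $\log\mathrm{tr}\,e^W-\bar w^\top W\bar w$ is nonnegative and starts at $\log(d+1)$. By the Golden–Thompson inequality and $e^x\le1+x+x^2$ for $|x|\le1$, each update lowers it by at least $\eta^2/4$. So there are at most $4\log(d+1)/\eta^2$ updates. The final $P$ is determined by the sequence of signed test indices. ∎

The following inequality is the source of the constant one.

**Lemma 4.** *Let $P\succeq0$, $\mathrm{tr}\,P\le R^2$ and $\beta>0$. There is a matrix $H$ with $\beta I\preceq H\preceq(\beta+R^4)I$ such that*
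$$\Gamma=(dH)^{-1},\quad\Lambda=P(P+\Gamma)^{-1},\quad Q=\Lambda P,\quad E=P-Q$$
*satisfy $H=\beta I+S(Q)$. Moreover, $Q=\Lambda(P+\Gamma)\Lambda^\top$, $\|\Lambda\|_2^2\le1+R^4/\beta$, $0\preceq E\preceq\Gamma$, and*
$$\langle E,S(Q)\rangle+\langle E,S(E)\rangle\le1.\tag{4}$$

*Proof.* For any $H\succ0$ we have $0\preceq Q\preceq P$. By (3), the continuous map $H\mapsto\beta I+S(Q)$ preserves the stated matrix interval. Brouwer's theorem gives a fixed point. The identity for $Q$ is immediate. The bound on $\Lambda$ holds because $\Gamma^{-1/2}\Lambda\Gamma^{1/2}$ is a symmetric contraction.

Put $U=P(P+\Gamma)^{-1/2}$ and $V=\Gamma(P+\Gamma)^{-1/2}$. Then $Q=UU^\top$, $E=UV^\top$ and $\Gamma-E=VV^\top$. Hence
$$\langle E,S(E)\rangle=\sum_i\mathrm{tr}\{(V^\top A_iU)^2\}\le\sum_i\|V^\top A_iU\|_F^2=\langle\Gamma-E,S(Q)\rangle .$$
The left side of (4) is thus at most $\langle\Gamma,S(Q)\rangle\le\langle\Gamma,H\rangle=1$. ∎

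Our last lemma controls the dependence between folds. It is an elementary relative of the bounds on crossing terms in Bandeira et al. (2023).

**Lemma 5.** *Let $Z,Z'$ be independent centered random matrices whose inner products with any $M$ have variance at most $v\|M\|_F^2$. For square-integrable vectors $f=f(Z')$ and $g=g(Z)$,*
$$\|\mathbb E\{(Zf)(Z'g)^\top\}\|_*\le v\,(\mathbb E|f|^2\,\mathbb E|g|^2)^{1/2}.$$

*Proof.* Let $\|M\|_2\le1$. By independence, the inner product of this expectation with $M$ is
$$\sum_{a,b,c,e}M_{ab}\,\mathbb E(Z_{ac}g_e)\,\mathbb E(Z'_{be}f_c)\le\Big\{\sum_e\|\mathbb E(g_eZ)\|_F^2\sum_c\|\mathbb E(f_cZ')\|_F^2\Big\}^{1/2}.$$
Duality and the Cauchy–Schwarz inequality give $\|\mathbb E(g_eZ)\|_F^2\le v\,\mathbb Eg_e^2$, and similarly for $f_c$. ∎

We can now construct the list. The iteration is a form of approximate message passing started from weak side information, as in Deshpande and Montanari (2014). In the spirit of self-avoiding walk estimators (Hopkins and Steurer, 2017), it never uses a fold twice in one product.

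**Proposition 1.** *For $\epsilon\in(0,1)$ and $R\ge1$, there are integers $k,T$ with $T\le\epsilon k$, and a number $\delta>0$, such that the following holds as $d\to\infty$. Assume (2) and $|w|\le R$. Let $Z_1,\dots,Z_{k+T}$ be independent centered Gaussian symmetric matrices satisfying, uniformly in $M$,*
$$\mathrm{var}\langle Z_l,M\rangle\le\frac{R^2k}d\|M\|_F^2,\qquad\Big\|\frac dk\mathbb E(Z_lMZ_l)-S(M)\Big\|_2\le o(1)\|M\|_* .\tag{5}$$
*Suppose that $\max_l\|Y_l-Y(w)-Z_l\|_2\le\delta$ with probability tending to one. From the $A_i$, the $Y_l$ and independent randomness, one can form a list of at most $e^{\epsilon d}$ vectors that, with probability tending to one, contains a vector $\hat w$ with*
$$|\theta(\hat w)-\theta(w)|^2\le1+\epsilon .$$

*Proof.* Put $\beta=\epsilon/(2R^2)$. Constants $C$ depend only on $R$ and $\epsilon$. Constants $C'$ may also depend on $k$ and $T$.

*Tests.* For each $P$, fix the matrices of Lemma 4. For vectors $w,\zeta$ write
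$$w^\circ=\Lambda(w+\zeta),\quad b=\frac{w+w^\circ}2,\quad\xi=w-w^\circ,\quad z=(b,\xi)=L_1w+L_2\zeta .$$
The linear maps $L_1,L_2$ have norm at most $C$. Apply Lemma 2(c) to $F(z)=S(bb^\top)\xi$ on $|z|\le2R$, obtaining pairs $(a_j,M_j)$. Let $\mathcal Q$ consist of the symmetric matrices of the quadratic forms
$$|z|^2,\qquad(a_j^\top\xi)^2,\qquad\xi^\top M_jz,\qquad b^\top S(E)b+\tfrac12b^\top S(E)\xi .$$
Their spectral norms are at most $C$. Assign to $P$ the following functionals, divided by a constant so that they are tests:

- $M\mapsto\langle\Omega,L_1ML_1^\top\rangle$ for $\Omega\in\mathcal Q$;
- $M\mapsto d^{-1}\langle U-S(\Lambda P\Lambda'),S(\Lambda M\Lambda')\rangle$ for $\Lambda'\in\{I,\Lambda^\top\}$ and $U$ in the net given by Lemma 2(a) for $\{S(\Lambda ww^\top\Lambda'):|w|\le R\}$.

Lemma 3 with $\eta=\log^{-3}d$ gives a set $\mathcal P$ of size $e^{o(d)}$. Let $P$ be a surrogate for $w$. Taking $U$ nearest to $S(\Lambda ww^\top\Lambda')$ shows that
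$$\|S\{\Lambda(ww^\top-P)\Lambda'\}\|_F^2\le C(\eta d+d^{5/6})\le Cd/\log^3d .\tag{6}$$

The regular cubic map $w\mapsto Y(w)\Lambda w$ has Jacobian $Y(w)\Lambda+S(\Lambda ww^\top)$. By (3) and (6), the squared Frobenius distance of this Jacobian from $S(Q)$ is at most $Cd/\log^3d$. Lemma 2(b) therefore supplies $\exp\{O(d/\log d)\}$ *shifts*, depending on $P$ but not on $w$, one of which satisfies
$$|Y(w)\Lambda w-S(Q)w-a|\le1/\log d .\tag{7}$$

*The list.* Draw $\lceil de^{\beta R^2d}\rceil$ independent starts from $N(0,I/(\beta d))$. For each $P\in\mathcal P$, each of its shifts $a$ and each start $s$, set $s_J^0=s$ and
$$s_J^{t+1}=H^{-1}\Big\{\beta s-a+\frac1k\sum_lY_l\Lambda s^t_{J\cup\{l\}}\Big\}.\tag{8}$$
Here $J\subset\{1,\dots,k+T\}$ has $|J|\le T-t-1$, and $l$ runs over the first $k$ indices outside $J$. Add $\hat w=\Lambda s_\emptyset^T$ to the list. The list has size at most $\exp\{\epsilon d/2+o(d)\}$, whatever the $Y_l$ are.

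Fix a surrogate $P$ for $w$ and a shift satisfying (7). It suffices to prove success with probability tending to one for an independent start $s=w+\zeta^0$, where $\zeta^0\sim N(0,I/(\beta d))$. Indeed, the successful starts then have $N(w,I/(\beta d))$ measure at least $1/2$, with probability tending to one over the data. By the Cauchy–Schwarz inequality, their $N(0,I/(\beta d))$ measure is at least $e^{-\beta R^2d}/4$. All our draws miss this set with probability at most $e^{-d/4}$.

*An ideal recursion.* Put $\zeta_J^0=\zeta^0$ and
$$\zeta_J^{t+1}=H^{-1}\Big\{\beta\zeta^0+\frac1k\sum_lZ_l\Lambda(w+\zeta^t_{J\cup\{l\}})\Big\}.$$
By induction, $\zeta_J^t$ does not involve $Z_l$ for $l\in J$, and it has mean zero. Define
$$\Gamma_0=\frac I{\beta d},\qquad\Gamma_{t+1}=\frac1dH^{-1}\big[\beta I+S\{\Lambda(P+\Gamma_t)\Lambda^\top\}\big]H^{-1}.$$
The matrix $\Gamma$ is a fixed point of this affine recursion. Its linear part $\Psi$ preserves the semidefinite order, and
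$$\Psi(\Gamma)\preceq d^{-1}H^{-1}S(Q)H^{-1}\preceq\alpha\Gamma,\qquad\alpha=\frac{R^4}{\beta+R^4}<1 .$$
Since $0\preceq\Gamma_0-\Gamma\preceq(R^4/\beta)\Gamma$, we obtain
$$\|\Gamma_t\|_2\le C/d,\qquad\|\Gamma_t-\Gamma\|_*\le C\alpha^t.\tag{9}$$

We claim that, for $t\le T$,
$$\|\mathrm{cov}(\zeta_J^t)-\Gamma_t\|_*=o(1).\tag{10}$$
This is exact at $t=0$. For the induction step, expand the covariance of $H\zeta_J^{t+1}$. The term $\beta\zeta^0$ contributes $\beta I/d$ and is uncorrelated with the sum. For $l\ne l'$, condition on $\zeta^0$ and the other folds. Lemma 5 then bounds the nuclear norm of the cross term by $C'/d$. By (5) and the induction hypothesis, the diagonal terms add up to $d^{-1}S\{\Lambda(ww^\top+\Gamma_t)\Lambda^\top\}$, with error $o(1)$ in nuclear norm. Here we used $\|S(M)\|_*\le dR^2\|M\|_*$. Finally, (6) and $\|M\|_*\le\sqrt d\|M\|_F$ allow us to replace $ww^\top$ by $P$. This proves (10).

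*Comparison with (8).* By (5) and a net argument,
$$\mathrm{pr}\Big(|\zeta^0|+\max_l\|Z_l\|_2>C'x\Big)\le e^{-x^2d},\qquad x\ge1.\tag{11}$$
Since $\|Y(w)\|_F\le C$, (9) and (10) give $\mathbb E|Y(w)\Lambda\zeta_J^t|^2=o(1)$. Put $e_J^t=s_J^t-w-\zeta_J^t$, so that $e_J^0=0$. Omitting the subscript $J\cup\{l\}$ on the right, we have
$$\begin{aligned}He_J^{t+1}={}&\frac1k\sum_l\big[Y_l\Lambda e^t+\{Y_l-Y(w)-Z_l\}\Lambda(w+\zeta^t)+Y(w)\Lambda\zeta^t\big]\\&+Y(w)\Lambda w-S(Q)w-a .\end{aligned}$$
From now on take $\zeta=\zeta_\emptyset^T$ in the definitions of $w^\circ$ and $z$. For $\delta\le1$, induction using (7) and (11) yields
$$|\hat w-w^\circ|\le C'\delta+o_P(1).\tag{12}$$

*The error of $w^\circ$.* Write $(\zeta^0,Z_1,\dots,Z_{k+T})$ as a linear image of a standard Gaussian vector. By (5), this map is $C'/\sqrt d$-Lipschitz. Outside the event in (11) with $x=1$, each $z^\top\Omega z$ with $\Omega\in\mathcal Q$ is therefore bounded by $C'$ and is $C'/\sqrt d$-Lipschitz. Extend it to the whole space with the same bounds. By (11), this changes its mean by $o(1)$, uniformly in $\Omega$. Gaussian concentration and $\log|\mathcal Q|=O(d^{5/6})$ show that all these forms are simultaneously within $o_P(1)$ of their means.

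The first family of tests, (9) and (10) now give
$$\max_{\Omega\in\mathcal Q}|z^\top\Omega z-\langle\Omega,\Xi\rangle|\le C\alpha^T+o_P(1),\tag{13}$$
where
$$\Xi=L_1PL_1^\top+L_2\Gamma L_2^\top=\begin{pmatrix}Q+E/4&E/2\\E/2&E\end{pmatrix}.$$
As $\mathrm{tr}\,\Xi\le2R^2$, for large $T$ we have $|z|\le2R$ with probability tending to one. Take the index $j$ that Lemma 2(c) attaches to $z$. Note that $\|E\|_2\le C/d$, $\|E\|_F\le C/\sqrt d$ and
$$\nabla F(z)=\Big[S(b\xi^\top)+\sum_i(b^\top A_i\xi)A_i,\ \ S(bb^\top)\Big].$$
Write $\approx$ for equality up to an error of at most $C\alpha^{T/2}+o_P(1)$. By (13), $a_j^\top\xi\approx0$. Since $\theta(w)-\theta(w^\circ)=A(b,\xi)$,
$$\begin{aligned}|\theta(w)-\theta(w^\circ)|^2=\xi^\top F(z)&\approx\xi^\top M_jz\approx\langle M_j,[E/2,\ E]\rangle\approx\langle\nabla F(z),[E/2,\ E]\rangle\\&\approx\tfrac12b^\top S(E)\xi+b^\top S(E)b\\&\approx\langle E,S(Q)\rangle+\tfrac12\langle E,S(E)\rangle .\end{aligned}$$
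The first and third approximations use Lemma 2(c), the second and fifth use (13), and the fourth uses (3). The last expression is at most one by (4).

Choose $T$ so that $C\alpha^{T/2}\le\epsilon/3$, and put $k=\lceil T/\epsilon\rceil$. Since $\theta$ is Lipschitz on bounded sets, (12) completes the proof for small enough $\delta$. ∎

## Appendix B. Proof of Theorems

### Proof of Theorem 1

First fix the inputs of Section 2, with $\bar r\ge r$ and $\kappa\ge\max(\lambda_u,1/\lambda_l)$. We follow the run at the true rank along an arbitrary sequence of parameters, which gives uniformity.

*The pilot.* Consider any subsample of size proportional to $n$. Bernstein's inequality and a union bound over $1/8$-nets of the unit spheres of $\mathbb R^p$ and $\mathbb R^q$ give, with probability tending to one,
$$\|\hat\Sigma-\Sigma\|_\circ\le C\sqrt{(p+q)/n},\qquad\|\hat D-D\|_2\le C\sqrt{h(p+q)}.\tag{14}$$
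As $\|B_0\|_*\le C\Delta$, it follows that $\|\hat D-\hat\Sigma B_0\|_2\le C\nu\sqrt{p+q}$. Also,
$$\mathcal L(B_0+U)-\mathcal L(B_0)=\tfrac12\langle U,\hat\Sigma U\rangle-\langle\hat D-\hat\Sigma B_0,U\rangle.\tag{15}$$
Taking $U=\bar B-B_0$, which has rank at most $2r$, gives $\|\bar B-B_0\|_F\le C\nu\sqrt{p+q}$.

Next, $\|\tilde\Sigma-\Sigma\|_\circ\le2\|\hat\Sigma-\Sigma\|_\circ\to0$. Hence, uniformly over matrices of bounded rank,
$$\langle B,(\tilde\Sigma-\Sigma)B'\rangle=o(1)\|B\|_F\|B'\|_F.\tag{16}$$
Since $\Delta\le\nu\sqrt n$, we get $\|\bar B\|_{\tilde\Sigma}=\Delta+o(\nu\sqrt n)$. Thus $(1-3\epsilon)\tau^2/\nu^2\to1$, and $\|\bar B-B_0\|_F\le K\rho$ for some $K=K(\epsilon,r,\kappa)$.

We condition on such a pilot. Rounding $\bar B$ and $\tilde\Sigma$ finely to countable dense subsets of their ranges preserves these bounds and makes all later choices measurable.

*The constants.* Put $M_0=1$. Given $M_j$, let
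$$R_j^2=2r\kappa^3+2(\sqrt rM_j+K+1).$$
Take $k_j,T_j,\delta_j$ from Proposition 1 with inputs $\epsilon^3/\bar r$ and $R_j$, and set
$$M_{j+1}=M_j+K+2\kappa^2K^2/\min(\delta_j,\epsilon).$$
Step 3 uses $k=k_j$ and $T=T_j$ for the index chosen in Step 2. The folds fit in the remaining data because $T\le\epsilon k$.

*Decomposition.* Write $B_0$ in blocks $B_{11},B_{12},B_{21},B_{22}$ using singular bases of $\bar B$, with the first block corresponding to $\bar B_1$. Then $L$ consists of the matrices whose lower right block vanishes. The pilot bound gives
$$\sigma_{\min}(B_{11})\ge(M_{j+1}-K)\rho,\qquad\|B_{12}\|_F,\|B_{21}\|_F\le K\rho,\qquad\|B_{22}\|_F\le(\sqrt rM_j+K)\rho.$$
Put $B_3=B_{21}B_{11}^{-1}B_{12}$ and $B_2=B_{22}-B_3$, both padded with zeros, with $B_3=0$ if $r_1=0$. Then
$$\|B_3\|_F\le\rho\min(\delta_j,\epsilon)/(2\kappa^2),\tag{17}$$
and the Schur complement $B_2$ has rank $r-r_1$. A balanced factorization $B_2=\tau\sqrt d\,UV^\top$ gives $w=(U,V)$ with $|w|^2\le2\|B_2\|_F/\rho\le R_j^2$. Consequently,
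$$B_0-\bar B_1=\ell+\tfrac12\tau\sqrt d\,\mathcal B(w,w)+B_3,\qquad\ell\in L.\tag{18}$$
All terms have bounded rank and norm $O(\rho)$. If $d=0$, the middle term is absent and Proposition 1 is not needed.

*The folds.* On a fold of size $m$, represent $\hat\Sigma$ as the average of $m-1$ outer products of independent $N(0,\Sigma)$ variables. Regressing each of them on its inner product with $B_0$ gives
$$\hat\Sigma B_0=\chi D+\Delta\sqrt{\chi/(m-1)}\,W^\perp,$$
where $(m-1)\chi\sim\chi^2_{m-1}$ and $W^\perp\sim N(0,\Sigma-D\otimes D/\Delta^2)$ are independent. Adding an independent standard normal multiple of $D/\Delta$ to $W^\perp$ gives $W\sim N(0,\Sigma)$.

We have $\|D\|_F\le\sqrt\kappa\Delta$, $\|W\|_2=O_P(\sqrt{p+q})$ and $\Delta/\sqrt m=O(\nu)=o(\rho)$. Hence, in spectral norm,
$$(\hat\Sigma-\Sigma)B_0=\Delta W/\sqrt m+o_P(\rho).$$
The matrix $\hat D-D-\Delta W/\sqrt m$ is centered Gaussian with covariance $(n'h+\Delta^2)\Sigma/m=\{1+o(1)\}k\tau^2\Sigma$. Moreover, $\|(\hat\Sigma-\Sigma)(B_0-\bar B_1)\|_2=o_P(\rho)$ by (14). Therefore
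$$G_l=\Sigma(B_0-\bar B_1)+\tau\sqrt k\,W_l+o_P(\rho)\tag{19}$$
in spectral norm, with independent $W_l\sim N(0,\Sigma)$.

*A good candidate.* Define
$$A(a,b)=\tilde\Sigma^{1/2}\mathcal B(a,b),\qquad a^\top Z_lb=\sqrt{k/d}\,\langle W_l,\mathcal B(a,b)\rangle .$$
The linear extension of $ww'^\top\mapsto UV'^\top+U'V^\top$ adds at most $2r$ disjoint blocks, so its norm is at most $\sqrt{2r}$. This gives (2) and the first part of (5) with $R=R_j$. The second part follows from (16), because $\mathcal B(a,b)$ has rank at most $2r$.

For unit vectors $a,b$, the matrix $\mathcal B(a,b)$ has Frobenius norm at most $\kappa$ and is $\tilde\Sigma$-orthogonal to $L$. Thus (16)–(19) give
$$\|Y_l-Y(w)-Z_l\|_2\le\delta_j/2+o_P(1).$$
By Proposition 1, with probability tending to one some listed $\hat w$ satisfies $|\theta(\hat w)-\theta(w)|^2\le1+\epsilon$.

Let $\bar W=k^{-1/2}\sum_{l\le k}W_l$. The same relations give, uniformly over $U\in L$,
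$$\langle\tilde\Sigma(\hat\ell-\ell),U\rangle=\tau\langle\bar W,U\rangle+\langle\Sigma B_3,U\rangle+o_P(\rho)\|U\|_F .$$
The square of $\sup_{U\in L}\langle\bar W,U\rangle/\|U\|_\Sigma$ is chi-squared with $\dim L\le r_1(p+q)$ degrees of freedom. Hence $\|\hat\ell-\ell\|_{\tilde\Sigma}\le\{\sqrt{r_1}+\epsilon+o_P(1)\}\rho$.

Compare (1) with (18), using orthogonality and then (16). With probability tending to one, some candidate has $\Sigma$-norm error at most
$$\big[\{(\sqrt{r_1}+\epsilon)^2+(1+\epsilon)(r-r_1)\}^{1/2}+\epsilon+o_P(1)\big]\rho\le(1+3\epsilon)\rho\sqrt r.\tag{20}$$

*Selection.* There are at most $\bar r\exp\{\epsilon^3(p+q)\}$ candidates, and they are independent of the validation subsample. Apply Bernstein's inequality at tail exponent $2\epsilon^3(p+q)$ and take a union bound. With probability tending to one, every candidate error $U$ satisfies
$$\langle U,\hat\Sigma U\rangle=\{1+o(1)\}\|U\|_\Sigma^2,\qquad|\langle\hat D-\hat\Sigma B_0,U\rangle|\le C_0\epsilon\nu\sqrt{p+q}\,\|U\|_\Sigma,$$
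where $C_0$ is absolute. By (15), the selected error is at most $\{1+o(1)\}(\min_U\|U\|_\Sigma+2C_0\epsilon\nu\sqrt{p+q})$. With (20), this gives
$$\|\hat B-B_0\|_\Sigma^2\le(1+C_1\epsilon)\nu^2r(p+q)\tag{21}$$
with probability tending to one, where $C_1$ is absolute.

*Removing the inputs.* For each integer $i>10$, take $\epsilon=1/i$ and $\bar r=\kappa=i$. By uniformity, there are increasing numbers $N_i\to\infty$ such that (21) fails with probability at most $1/i$ whenever $\min\{p+q,n/(p+q)\}\ge N_i$. This holds for all ranks up to $i$ and all spectra in $[1/i,i]$. Use the largest $i$ that meets the condition. Under (A3) it tends to infinity, which proves the theorem. ∎

### Proof of Theorem 2

Use coordinates in which $\Sigma_*=I$, and let $\Delta$ and $\nu$ refer to the center. Write $\Sigma_*^{1/2}B_*=\Delta e$, with $|e|=1$. Put $d=r(p+q-r)-1$ and $\omega=\nu\sqrt d$. Then $d\sim r(p+q)$ and $\omega=o\{\sigma_r(B_*)\}=o(\Delta)$.

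*A submodel.* Let $\alpha=h/\nu^2$ and $\gamma=\Delta/(n\nu^2)$, so that $\alpha+\gamma\Delta=1$. For $u\perp e$, take
$$D_u=\Delta e+\alpha u,\qquad\Sigma_u=(I-\gamma ue^\top)(I-\gamma ue^\top)^\top .$$
Direct multiplication gives
$$b_u=\Sigma_u^{-1}D_u=(\Delta+\gamma|u|^2)e+u,\qquad\langle b_u,D_u\rangle=\Delta^2+|u|^2 .$$
Let observation $i$ have mean $c_iD_u$, where $c_i=-n_2/n$ in class 1 and $c_i=n_1/n$ in class 2. Its $e$-coordinate is $c_i\Delta+t_i$, with $t_i\sim N(0,1)$. Given $t_i$, the other coordinates have law $N((\alpha c_i-\gamma t_i)u,I)$.

Conditionally on the $t_i$, this is a Gaussian location model for $u$ with precision $\mathcal I=\sum_i(\alpha c_i-\gamma t_i)^2$. Since $\sum_ic_i^2=1/h$,
$$\mathbb E\mathcal I=\alpha^2/h+n\gamma^2=\nu^{-2},\qquad\mathrm{var}(\mathcal I)\le4/(n\nu^4).$$
Thus $\nu^2\mathcal I\to1$ in probability.

*The rank constraint.* Let $V$ be the intersection of $e^\perp$ with the whitened tangent space at $B_*$. It has dimension $d$. Put $K^2=8/\epsilon$, and take $x\in V$ with $|x|\le2K\omega$.

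In singular bases of $B_*$, the matrix $B_*+\Sigma_*^{-1/2}x$ has a zero lower right block. Filling this block with $B_{21}B_{11}^{-1}B_{12}$ gives a matrix of rank $r$. The change has norm $O\{\omega^2/\sigma_r(B_*)\}=o(\omega)$. The whitened matrix is therefore $\Delta'e+u'$, with $u'\perp e$, $\Delta'=\Delta+o(\omega)$ and $|u'-x|=o(\omega)$.

Since $\gamma\le1/\Delta$, the equation $c\Delta'=\Delta+\gamma c^2|u'|^2$ has a root $c=1+o(1)$. For $u(x)=cu'$, the vector $b_{u(x)}=c(\Delta'e+u')$ represents a matrix of rank $r$. Uniformly in $x$, we have $|u(x)-x|=o(\omega)$, $|b_{u(x)}-\Delta e|=O(\omega)$ and $\|\Sigma_{u(x)}-I\|_2=o(1)$. These parameters eventually lie in $\Theta$, and their noise levels are $\{1+o(1)\}\nu$.

*The bound.* Let $\hat b$ be the whitened estimator and $\hat b^\perp$ its projection on $e^\perp$. Put $\hat u=\Delta\hat b^\perp/\langle\hat b,e\rangle$, or $\hat u=0$ if the denominator vanishes. Suppose that the event in the theorem fails at $u(x)$. Then $|c\hat b-b_{u(x)}|^2\le\{1-\epsilon+o(1)\}\omega^2$ for some $c$. This forces $c\langle\hat b,e\rangle=\{1+o(1)\}\Delta$ and $|c\hat b^\perp|=O(\omega)$. Hence, eventually,
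$$|\hat u-x|^2\le(1-\epsilon/2)\omega^2.\tag{22}$$

Give $x$ the prior $N(0,K^2\nu^2I_V)$, under which $|x|\le2K\omega$ with probability tending to one. Condition on values $t_i$ with $\nu^2\mathcal I\le1+\epsilon/8$. If the data were generated with $u=x$, the posterior would be spherical Gaussian with variance at least $\nu^2/(1+\epsilon/4)$. A ball of given radius has most mass when centered at the mean. So (22) would have probability at most
$$\mathrm{pr}\{\chi_d^2\le(1-\epsilon/4)d\}\le e^{-c_\epsilon d},\qquad c_\epsilon>0.$$
For $|x|\le2K\omega$, the likelihood ratio of $u(x)$ to $x$ has second moment $\exp\{\mathcal I|u(x)-x|^2\}=e^{o(d)}$. By the Cauchy–Schwarz inequality, (22) also has vanishing probability when the data are generated with $u(x)$. The supremum over $\Theta$ dominates the prior average, and the theorem follows. ∎

### Proof of Theorem 3

Put $\lambda=\log(\pi_1/\pi_2)$, and let $\Phi$ be the standard normal distribution function. The Bayes error at separation $x$ and its derivative are
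$$\mathcal R(x)=\pi_1\Phi\Big(-\frac x2-\frac\lambda x\Big)+\pi_2\Phi\Big(-\frac x2+\frac\lambda x\Big),\qquad\mathcal R'(x)=-\pi_1\phi\Big(\frac x2+\frac\lambda x\Big).$$
For a new observation $X$, the score $\langle X,\hat B\rangle$ has separation $\Delta'=|\langle\hat B,D\rangle|/\|\hat B\|_\Sigma$, with $\Delta'=0$ if $\hat B=0$. The best rule based on this score has error $\mathcal R(\Delta')$, and
$$\Delta^2-\Delta'^2=\inf_c\|c\hat B-B_0\|_\Sigma^2 .$$
When this quantity tends to zero,
$$\mathcal R(\Delta')-\mathcal R(\Delta)=\{1+o(1)\}\frac{|\mathcal R'(\Delta)|}{2\Delta}(\Delta^2-\Delta'^2).$$
Since $\mathcal R$ is decreasing, Theorem 2 gives the lower bound.

For the upper bound, reserve $m=\lceil n/\sqrt{p+q}\rceil$ subjects in proportion to the class sizes, and compute $\hat B$ from the others. Theorem 1 gives $\mathcal R(\Delta')-\mathcal R(\Delta)\le\{1+o_P(1)\}e_n$. Apply univariate LDA to the reserved scores. In standardized units, its threshold is within $O_P(m^{-1/2})$ of the best one. The error is stationary at the best threshold and has a bounded second derivative. Estimating the threshold therefore adds only $O_P(1/m)=o_P(e_n)$. ∎
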